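# THE EFFICIENT SETS OF THE COMPONENTWISE FENCHEL DUAL IN CONVEX VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the problem $\text{v-min}_{x\in X}(f+g\circ A)(x)$, where $f$ and $g$ have $m\ge2$ lower semicontinuous convex components. Its componentwise Fenchel dual is known to recover the properly efficient values when the upper image is closed and all components are continuous at a feasible point. We determine what remains of this under the ordinary Fenchel regularity conditions, for problems in metrizable spaces with closed upper image. If the components of $f$ share one domain, and so do those of $g$, then apart from weak duality only the ideal point survives. The possible nonempty sets of dual efficient values are exactly those obtained by minimizing an $F_\sigma$ set of positive weights over a closed convex upper set that contains the upper image and has the same ideal point. All of them occur on every regular pair of closed convex cones in Fréchet spaces, one of which has nonclosed linear hull. If the domains of the components may differ, the restriction on the ideal point disappears and $m+1$ variables suffice. This number is sharp: with at most $m$ variables, converse duality holds whenever $g$ is continuous at the image of a feasible point and the upper image is smooth at one properly efficient value.

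*Mathematics Subject Classification.* 49N15, 90C29, 90C46.

*Key words and phrases.* Fenchel duality, vector optimization, efficient set, ideal point, converse duality.

## 1. Introduction

There are two natural ways of attaching a Fenchel dual to a convex problem with several criteria. One can conjugate their weighted sums, following Breckner and Kolumbán [5]. One can also conjugate each criterion separately, as Boţ, Dumitru and Wanka did in [3]. The second dual is more explicit, since its conjugates do not depend on the weights.

A. Grad [8] compared these approaches in locally convex spaces. For two duals of the first kind, $(D^{\le})$ and $(D^{BK})$, she proved strong and converse duality under any of the usual Fenchel regularity conditions $(RC_1)$–$(RC_3)$. Converse duality also requires the upper image to be closed. She then showed that the componentwise dual $(D^{BGW})$ has the same efficient values, under the stronger assumption $(RC_m)$ that all components are continuous at a feasible point.

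Related comparisons are given in [4]. They too use a hypothesis which makes the conjugate of a sum an exact infimal convolution. Such hypotheses are well understood for scalar problems [1], [2], and scalar duality gaps in their absence are classical [7], [9]. We know of no earlier description of the efficient sets that $(D^{BGW})$ can have without them.

We give such a description, for nonempty efficient sets of lower semicontinuous problems in metrizable spaces with closed upper image. When the components have common domains, $(RC_1)$–$(RC_3)$ force the dual to respect the ideal point. Subject to this and to weak duality, the dual frontier can be any convex frontier, and it can be attained for any $F_\sigma$ set of weights (Theorem 6). In particular, when the ideal point is finite, the whole frontier can collapse to it. Thus $(RC_m)$ cannot be replaced by $(RC_1)$–$(RC_3)$ in Theorems 10 and 11 of [8], in any infinite dimensional Fréchet space. When the domains may differ, we obtain the corresponding classification in $\mathbb R^{m+1}$ and prove that this dimension cannot be lowered (Theorems 9 and 10).

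Several devices are borrowed. The functions $\tau_n$ below are Gerstewitz's scalarizing functionals [6]. Nonclosed sums are the source of the gap in [7], and the term $\sqrt{st}$ in Section 4 comes from a classical example in [9, §30]. Lemma 4 combines the open mapping iteration with Markushevich's biorthogonalization. Lemma 8 is a form of the known fact that convex $F_\sigma$ sets in Euclidean space are projections of closed convex sets. The proof of Theorem 10 ends with Radon's partition argument.

Section 2 collects the tools. Section 3 recalls the dual problem and treats common domains, and Section 4 deals with finitely many variables.

## 2. Preliminaries

All spaces are real, separated and locally convex. A *minorant* of a function always means a continuous affine minorant. For a convex set $S$, we write $0\in\operatorname{sqri}S$ if $0\in S$ and $\operatorname{cone}S$ is a closed linear subspace. We use three known facts.

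**(F1)** [11, Theorem 2.8.3]. Let $\varphi$ and $\psi$ be proper, convex and lower semicontinuous on $X$ and $Y$, respectively. Let $A:X\to Y$ be linear and continuous, and put $S=\operatorname{dom}\psi-A(\operatorname{dom}\varphi)$. Assume one of the following:

- $\psi$ is finite and continuous at a point of $A(\operatorname{dom}\varphi)$;
- $X$ and $Y$ are Fréchet spaces and $0\in\operatorname{sqri}S$;
- $S$ is finite dimensional and $0\in\operatorname{ri}S$.

Then every minorant of $\varphi+\psi\circ A$ equals $a+b\circ A$ for some minorants $a$ of $\varphi$ and $b$ of $\psi$.

**(F2)** [9, Theorem 16.5]. Let a proper function on a Euclidean space be the supremum of a family of affine functions. Then each of its minorants is a limit of functions $a-\beta$, where $a$ is a convex combination of members of the family and $\beta\ge0$.

**(F3)** [10]. A convex subset of a Euclidean space contains every absolutely convergent countable convex combination of its points.

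Fix $m\ge2$ and order $\mathbb R^m$ componentwise. We write $e_1,\dots,e_m$ for the unit vectors, $\mathbf 1$ for their sum, and $\text{v-max}\,S$ for the set of maximal elements of $S$. Let $\Delta=\operatorname{conv}\{e_1,\dots,e_m\}$ and $\Delta^\circ=\Delta\cap\operatorname{int}\mathbb R^m_+$.

An *upper set* is a nonempty closed convex set $\mathcal P\subseteq\mathbb R^m$ with $\mathcal P+\mathbb R^m_+=\mathcal P$. Put
$$\sigma_{\mathcal P}(\lambda)=\inf_{v\in\mathcal P}\langle\lambda,v\rangle,\qquad \Gamma_{\mathcal P}=\{(\lambda,r)\in\Delta\times\mathbb R:r\le\sigma_{\mathcal P}(\lambda)\}.$$
The set $\Gamma_{\mathcal P}$ is closed and convex. The *ideal point* of $\mathcal P$ is $(\sigma_{\mathcal P}(e_i))_{i\le m}$, and its coordinates may equal $-\infty$. For $\Lambda\subseteq\Delta^\circ$ let
$$E(\mathcal P,\Lambda)=\{v\in\mathcal P:\langle\lambda,v\rangle=\sigma_{\mathcal P}(\lambda)\text{ for some }\lambda\in\Lambda\}.$$

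**Definition 1.** A *system* for $\mathcal P$ is a convex set $\Gamma\subseteq\Gamma_{\mathcal P}$ such that $(\lambda,r)\in\Gamma$ and $r'\le r$ imply $(\lambda,r')\in\Gamma$. It is *anchored* if it contains $(e_i,\sigma_{\mathcal P}(e_i))$ whenever $\sigma_{\mathcal P}(e_i)$ is finite. We associate with it the sets
$$\mathcal Q(\Gamma)=\{v:\langle\lambda,v\rangle\ge r\text{ for all }(\lambda,r)\in\Gamma\},$$
$$H(\Gamma)=\{v:(\lambda,\langle\lambda,v\rangle)\in\Gamma\text{ for some }\lambda\in\Delta^\circ\}.$$

Clearly $\mathcal Q(\Gamma)$ is an upper set containing $\mathcal P$, and it has the same ideal point if $\Gamma$ is anchored. By separation, $\mathcal Q(\Gamma_{\mathcal P})=\mathcal P$.

**Lemma 1.** *Every system satisfies $\text{v-max}\,H(\Gamma)=H(\Gamma)\cap\mathcal Q(\Gamma)$. If $\Gamma$ is an $F_\sigma$ set, this intersection equals $E(\mathcal Q(\Gamma),\Lambda)$ for an $F_\sigma$ set $\Lambda\subseteq\Delta^\circ$.*

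*Proof.* Let $v\in H(\Gamma)$, with weight $\lambda$. Suppose that $\langle\mu,v\rangle<s$ for some $(\mu,s)\in\Gamma$. The midpoint $(\nu,r)$ of $(\mu,s)$ and $(\lambda,\langle\lambda,v\rangle)$ satisfies $\nu\in\Delta^\circ$ and $r>\langle\nu,v\rangle$. Then $v+(r-\langle\nu,v\rangle)\mathbf 1\in H(\Gamma)$, so $v$ is not maximal.

Conversely, let $v'\in H(\Gamma)$ have weight $\lambda'$, with $v'\ge v$ and $v'\ne v$. Then $\langle\lambda',v\rangle<\langle\lambda',v'\rangle$, so $v\notin\mathcal Q(\Gamma)$.

For the second assertion, let $\Lambda$ be the projection onto $\Delta^\circ$ of the $\sigma$-compact set
$$\{(\lambda,v)\in\Delta^\circ\times\mathcal Q(\Gamma):(\lambda,\langle\lambda,v\rangle)\in\Gamma\}.$$
Every pair in this set satisfies $\langle\lambda,v\rangle=\sigma_{\mathcal Q(\Gamma)}(\lambda)$, which gives the required equality. $\square$

**Lemma 2.** *Let $\mathcal P\subseteq\mathcal Q$ be upper sets, and let $\Lambda\subseteq\Delta^\circ$ be an $F_\sigma$ set with $E(\mathcal Q,\Lambda)\neq\emptyset$. There is a nonempty $F_\sigma$ system $\Gamma$ for $\mathcal P$ with $\text{v-max}\,H(\Gamma)=E(\mathcal Q,\Lambda)$. It is anchored if $\mathcal P$ and $\mathcal Q$ have the same ideal point.*

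*Proof.* Let $\Gamma$ be the convex hull of the union of the $\sigma$-compact sets
$$S_1=\bigcup_{n\ge1}\big(\Gamma_{\mathcal Q}-(0,1/n)\big),\qquad S_2=\Gamma_{\mathcal Q}\cap\{(\lambda,\langle\lambda,v\rangle):\lambda\in\Lambda,\ v\in\mathcal Q\},$$
$$S_3=\{(e_i,\sigma_{\mathcal Q}(e_i)):\sigma_{\mathcal Q}(e_i)>-\infty\}.$$
Then $\Gamma$ is nonempty and $\sigma$-compact, and $S_1\subseteq\Gamma\subseteq\Gamma_{\mathcal Q}\subseteq\Gamma_{\mathcal P}$. Hence $\Gamma$ is a system with $\mathcal Q(\Gamma)=\mathcal Q$, and it is anchored in the stated case. Since $S_2\subseteq\Gamma$, we have $E(\mathcal Q,\Lambda)\subseteq H(\Gamma)\cap\mathcal Q$.

Now let $v\in H(\Gamma)\cap\mathcal Q$, with weight $\lambda\in\Delta^\circ$. Write $(\lambda,\langle\lambda,v\rangle)$ as a convex combination, with positive coefficients, of pairs $(\mu,s)\in S_1\cup S_2\cup S_3$. Each of them satisfies $\langle\mu,v\rangle=s$, so none lies in $S_1$. If one lies in $S_2$, then $v\in E(\mathcal Q,\Lambda)$. Otherwise every $e_i$ occurs, and $v$ is the ideal point of $\mathcal Q$. In that case $\mathcal Q=v+\mathbb R^m_+$ and $E(\mathcal Q,\Lambda)=\{v\}$. Lemma 1 completes the proof. $\square$

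Both of our constructions use the following notation. Given a nonempty $F_\sigma$ system $\Gamma$ for $\mathcal P$, choose nonempty compact convex sets $\Gamma_1\subseteq\Gamma_2\subseteq\cdots$ with union $\Gamma$. Put $\Gamma_\infty=\Gamma_{\mathcal P}$ and
$$\tau_n(z)=\sup\{r-\langle\lambda,z\rangle:(\lambda,r)\in\Gamma_n\},\qquad 1\le n\le\infty.$$
The coordinate $r$ is bounded above on $\Gamma_{\mathcal P}$. So these functions are finite, convex and $1$-Lipschitz for the maximum norm. They satisfy $\tau_n\le\tau_\infty$ and $\tau_n(z+\beta\mathbf 1)=\tau_n(z)-\beta$. Since $\mathcal P=\{\tau_\infty\le0\}$, the map $\pi(z)=z+\tau_\infty(z)\mathbf 1$ has the properties
$$\pi(z)\in\mathcal P,\qquad \pi(z+\beta\mathbf 1)=\pi(z),\qquad \pi(z)\le z\ \text{ if }z\in\mathcal P.\tag{1}$$

## 3. The Componentwise Dual under Fenchel Regularity

Let $A:X\to Y$ be linear and continuous. Throughout, $f_1,\dots,f_m$ and $g_1,\dots,g_m$ are proper, convex and lower semicontinuous functions on $X$ and $Y$, respectively. Put $F_i=f_i+g_i\circ A$, $\operatorname{dom}f=\bigcap_i\operatorname{dom}f_i$ and $\operatorname{dom}g=\bigcap_i\operatorname{dom}g_i$. We assume that $\Omega=\operatorname{dom}f\cap A^{-1}(\operatorname{dom}g)$ is nonempty. The primal problem is
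$$(P)\qquad \underset{x\in X}{\text{v-min}}\ F(x),$$
and its *upper image* is $F(\Omega)+\mathbb R^m_+$. A point of $\Omega$ is *properly efficient* if it minimizes $\langle\lambda,F\rangle$ for some $\lambda\in\Delta^\circ$.

We say that $(P)$ has *common domains* if $\operatorname{dom}f_i=\operatorname{dom}f$ and $\operatorname{dom}g_i=\operatorname{dom}g$ for all $i$. This is automatic for the maps into $\mathbb R^m\cup\{\infty\}$ of [8, Section 3], whereas [8, Section 4] allows different domains.

The regularity conditions of [8] are:

- $(RC_1)$: all $g_i$ are continuous at $Ax_0$ for some $x_0\in\Omega$;
- $(RC_2)$: $X$ and $Y$ are Fréchet spaces, all nonnegative scalarizations of $f$ and $g$ are lower semicontinuous, and $0\in\operatorname{sqri}(\operatorname{dom}g-A(\operatorname{dom}f))$;
- $(RC_3)$: $\operatorname{dom}g-A(\operatorname{dom}f)$ is finite dimensional and has $0$ in its relative interior.

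Suppose that one of them holds and that the upper image $\mathcal P$ is closed. By [8, Theorems 2, 4 and 5], the efficient values of both $(D^\le)$ and $(D^{BK})$ then form the set $E(\mathcal P,\Delta^\circ)$ of properly efficient values of $(P)$.

The componentwise dual is
$$(D^{BGW})\qquad \underset{(p,q,\lambda,t)\in\mathcal B}{\text{v-max}}\ h(p,q,\lambda,t),\qquad h_i=-f_i^*(p_i)-g_i^*(q_i)+t_i,$$
where $\mathcal B$ consists of the $(p,q,\lambda,t)\in(X^*)^m\times(Y^*)^m\times\operatorname{int}\mathbb R^m_+\times\mathbb R^m$ with
$$\sum_i\lambda_i(p_i+A^*q_i)=0,\qquad\sum_i\lambda_it_i=0.$$
Its set of efficient values is $E^{BGW}=\text{v-max}\,(h(\mathcal B)\cap\mathbb R^m)$.

**Definition 2.** Let $\Gamma(f,g)$ be the set of $(\lambda,r)\in\Delta\times\mathbb R$ for which there are minorants $a_i$ of $f_i$ and $b_i$ of $g_i$ with
$$\sum_i\lambda_i(a_i+b_i\circ A)\ge r\quad\text{on }X.\tag{2}$$

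The left side of (2) is affine and bounded below, so it is constant.

**Proposition 3.** *Let the upper image $\mathcal P$ of $(P)$ be closed.*

a) *$\Gamma(f,g)$ is a system for $\mathcal P$, and $E^{BGW}=\text{v-max}\,H(\Gamma(f,g))$.*

b) *If $X$ and $Y$ are metrizable, then $\Gamma(f,g)$ is an $F_\sigma$ set.*

c) *If $(P)$ has common domains and satisfies one of $(RC_1)$–$(RC_3)$, then $\Gamma(f,g)$ is anchored.*

*Proof.* a) Inequality (2) implies $r\le\sigma_{\mathcal P}(\lambda)$. A convex combination of two inequalities (2) has the same form, because the minorants of a function form a convex set. So $\Gamma(f,g)$ is a system.

The minorants of $f_i$ are the functions $p_i-\beta$ with $\beta\ge f_i^*(p_i)$, and similarly for $g_i$. As $t$ ranges over $\lambda^\perp$, we obtain $H(\Gamma(f,g))=(h(\mathcal B)\cap\mathbb R^m)-\mathbb R^m_+$. Subtracting $\mathbb R^m_+$ does not change the maximal elements.

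b) Take decreasing bases $(U_n)$ and $(U_n')$ of neighborhoods of zero in $X$ and $Y$. Consider the solutions $(\lambda,r,a,b)$ of (2) for which $|r|,|a_i(0)|,|b_i(0)|\le n$ and the linear parts of $a_i,b_i$ lie in the polars of $U_n,U_n'$. By the Alaoglu–Bourbaki theorem, they form a compact set for pointwise convergence. The union over $n$ of the projections of these sets is $\Gamma(f,g)$.

c) With common domains, $\sigma_{\mathcal P}(e_i)=\inf_XF_i$. If this number is finite, it is a constant minorant of $F_i$, and (F1) splits it as $a_i+b_i\circ A$. For the other indices, take arbitrary minorants. $\square$

We shall see that there are no further restrictions, even if the spaces, the operator and the domains are fixed in advance, subject to the following assumption.

**(C)** $X$ and $Y$ are Fréchet spaces, $C\subseteq X$ and $D\subseteq Y$ are closed convex cones, $Z=D-A(C)$ is a closed linear subspace, and at least one of $C-C$ and $D-D$ is not closed.

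Under (C), let $\Omega=C\cap A^{-1}(D)$. Put $(G,J)=(C,\mathrm{id}_X)$ if $C-C$ is not closed, and $(G,J)=(D,A)$ otherwise.

**Lemma 4.** *Assume (C). There are a point $c\in\Omega$ and a null sequence $(x_k)_{k\ge1}$ in $X$, together with continuous linear functionals $\xi_k$ and a continuous seminorm $\rho$ on the space containing $G$, such that:*

a) *$|\xi_k|\le2^{-k}\rho$ on $G$;*

b) *$\xi_j(Jx_k)=\delta_{jk}$ and $\xi_j(Jc)=0$ for all $j,k\ge1$;*

c) *for each $x\in X_0=\operatorname{lin}\{x_k:k\ge1\}$, one has $x+sc\in\Omega$ for all large $s$.*

*Proof. Step 1.* For a continuous seminorm $\rho$, let $M_\rho$ be the set of continuous linear functionals $p$ with $|p|\le\rho$ on $G$. Then $N_\rho=\sup_{p\in M_\rho}p$ is a finite seminorm on $G-G$. We claim that some $N_\rho$ is discontinuous there.

Suppose not. Let $(\rho_j)$ be an increasing sequence of seminorms defining the topology. Put $B_j=\{y\in G:\rho_j(y)\le2^{-j}\}$ and $V_j=\operatorname{cl}(B_j-B_j)$. By the bipolar theorem, $V_j\supseteq\{N_{\rho_j}\le2^{-j}\}$. Hence $V_j$ is a neighborhood of zero in $\operatorname{cl}(G-G)$. Given $y\in V_1$, we can therefore choose $u_j,u_j'\in B_j$ successively so that
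$$y-\sum_{j\le n}(u_j-u_j')\in V_{n+1}\quad\text{for all }n.$$
Both $\sum u_j$ and $\sum u_j'$ converge in $G$, so $y\in G-G$. Thus $G-G$ is closed, a contradiction.

Fix $\rho$ such that $N=N_\rho$ is discontinuous, and write $M=M_\rho$.

*Step 2.* We show that $N\circ J$ is discontinuous on $L=\Omega-\Omega$. First,
$$L=(C-C)\cap A^{-1}(D-D).\tag{3}$$
Indeed, let $x=c_1-c_2$ and $Ax=d_1-d_2$, with $c_j\in C$ and $d_j\in D$. The vector $Ac_1-d_1=Ac_2-d_2$ belongs to $Z$, so it equals $d_0-Ac_0$ for some $c_0\in C$ and $d_0\in D$. Then $c_1+c_0$ and $c_2+c_0$ lie in $\Omega$, and $x\in L$. The other inclusion is clear.

Take a null sequence $y_k\in G-G$ with $N(y_k)\ge1$. Put $(z_k,z_k')=(y_k,0)$ if $C-C$ is not closed, and $(z_k,z_k')=(0,y_k)$ otherwise. The map $(x,y)\mapsto y-Ax$ sends the closed cone $C\times D$ onto the Fréchet space $Z$. By Ursescu's open mapping theorem [11, Section 1.3], it sends relative neighborhoods of zero in $C\times D$ to neighborhoods of zero in $Z$. So there are null sequences $c_k\in C$ and $d_k\in D$ with $d_k-Ac_k=z_k'-Az_k$.

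By (3), $z_k-c_k$ is a null sequence in $L$. Its image under $J$ is $y_k-c_k$ or $y_k-d_k$, respectively. Since $N\le\rho$ on $G$, we get $\liminf N(J(z_k-c_k))\ge1$.

*Step 3.* Let $(U_k)_{k\ge0}$ be a decreasing base of neighborhoods of zero in $X$. We construct $x_k\in L\cap U_k$ and $\xi_k\in2^{-k}M$, for $k\ge0$, with $\xi_j(Jx_k)=\delta_{jk}$. Given the terms of index less than $k$, put
$$Rx=x-\sum_{j<k}\xi_j(Jx)x_j,\qquad R'p=p-\sum_{j<k}p(Jx_j)\xi_j,\qquad \kappa=1+\sum_{j<k}N(Jx_j).$$
Then $R'M\subseteq\kappa M$. For $j<k$ we have $\xi_j(JRx)=0$ and $(R'p)(Jx_j)=0$. The inequality
$$N(Jx)\le N(JRx)+\sum_{j<k}N(Jx_j)|\xi_j(Jx)|$$
shows that $N\circ J\circ R$ is discontinuous on $L$. It is therefore unbounded on $L\cap R^{-1}(U_k)$. Choose $x_k\in R(L)\cap U_k$ and $p\in M$ with $p(Jx_k)\ge2^k\kappa$, and put $\xi_k=R'p/p(Jx_k)$.

*Step 4.* Write $x_k=u_k-u_k'$ with $u_k,u_k'\in\Omega$. Choose $\varepsilon_k>0$ so small that $c=\sum_{k\ge0}\varepsilon_k(u_k+u_k')$ converges. If $\xi_0(Jc)=0$, replace $c$ by $c+\varepsilon_0x_0$. In either case $c\in\Omega$, $\xi_0(Jc)\ne0$, and $c\pm\varepsilon_kx_k\in\Omega$ for $k\ge1$. This gives c).

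Finally, for $k\ge1$ replace $\xi_k$ by $\xi_k-\xi_k(Jc)\xi_0/\xi_0(Jc)$. Then b) holds, and a) holds after multiplying $\rho$ by a constant. $\square$

Next we build a model objective. Let $\Gamma$ be a nonempty anchored $F_\sigma$ system for $\mathcal P$. Let $\mathcal W$ be the space of convergent sequences $w=(w_n)_{n\ge1}$ in $\mathbb R^m$, with the supremum norm, and write $w_\infty=\lim w_n$. Define
$$\Phi_i(w)=\sup_{1\le n\le\infty}\big(w_{n,i}+\tau_n(w_n)\big).$$
These functions are convex and $2$-Lipschitz. For $z\in\mathbb R^m$, let $z^{[k]}$ be the sequence equal to $0$ before index $k$ and to $z$ from index $k$ on. Then
$$\Phi(w)\ge\pi(w_\infty),\qquad\Phi(z^{[1]})=\pi(z).\tag{4}$$
Let $\mathcal W_0$ be the subspace of eventually constant sequences. The next lemma says that an affine function which ignores distant tails gains nothing from the term $n=\infty$ except the ideal point.

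**Lemma 5.** *Let $a$ be an affine function on $\mathcal W_0$ with $a\le\Phi_i$. Suppose that $a(z^{[k]})\to a(0)$ as $k\to\infty$, for every $z$. Then there is $(\mu,r)\in\Gamma$ such that*
$$a(z^{[1]})=z_i+r-\langle\mu,z\rangle\quad\text{for all }z\in\mathbb R^m.$$

*Proof.* Put $r=a(0)$, and define $d_N\in\mathbb R^m$ by $a(z^{[N+1]})=r+\langle d_N,z\rangle$ for $N\ge0$. Then $d_N\to0$. We must show that $(\mu,r)\in\Gamma$, where $\mu=e_i-d_0$.

Let $I_N=\{1,\dots,N,\infty\}$. For sequences that are constant from index $N+1$ on, the inequality $a\le\Phi_i$ reads
$$r+\sum_{n\le N}\langle d_{n-1}-d_n,w_n\rangle+\langle d_N,w_\infty\rangle\le\max_{n\in I_N}\big(w_{n,i}+\tau_n(w_n)\big).$$
If the maximum of finitely many finite convex functions is nonnegative, then so is some convex combination of them [9, Theorem 21.1]. We may thus replace the maximum by a convex combination with coefficients $\theta^N_n$, $n\in I_N$. The variables $w_n$ are independent. Applying (F2) in each of them gives $(\mu^N_n,r^N_n)\in\Gamma_n$, for $n\in I_N$, such that
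$$d_{n-1}-d_n=\theta_n^N(e_i-\mu_n^N)\quad(n\le N),\qquad d_N=\theta^N_\infty(e_i-\mu^N_\infty),\qquad r\le\sum_{n\in I_N}\theta_n^Nr_n^N.$$
In particular, $\mu=\sum_{n\in I_N}\theta^N_n\mu^N_n$. All the pairs belong to $\Gamma_{\mathcal P}$, so for $k\le N$ and $v\in\mathcal P$ we have
$$r\le\sum_{n\le k}\theta_n^Nr_n^N+\Big\langle\mu-\sum_{n\le k}\theta_n^N\mu_n^N,\,v\Big\rangle.$$

Pass to a subsequence along which $\theta_n^N\to\theta_n$ and $(\mu_n^N,r_n^N)\to(\mu_n,r_n)\in\Gamma_n$ for every finite $n$. The last inequality persists, and
$$\mu-\sum_{n\le k}\theta_n\mu_n=\Big(1-\sum_{n\le k}\theta_n\Big)e_i-d_k.$$
Put $\theta=1-\sum_n\theta_n\ge0$ and let $k\to\infty$. We obtain
$$\mu=\sum_n\theta_n\mu_n+\theta e_i,\qquad r\le\sum_n\theta_nr_n+\theta v_i\quad\text{for all }v\in\mathcal P.$$
The last series converges absolutely, since the $r_n$ are bounded above and the inequality excludes the sum $-\infty$.

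If $\theta>0$, the inequality shows that $\sigma_{\mathcal P}(e_i)$ is finite and may be substituted for $v_i$. Moreover $(e_i,\sigma_{\mathcal P}(e_i))\in\Gamma$, because $\Gamma$ is anchored. Whether or not $\theta>0$, (F3) gives $(\mu,r')\in\Gamma$ for some $r'\ge r$. Hence $(\mu,r)\in\Gamma$. $\square$

**Theorem 6** (Efficient Sets for Common Domains). *Let $X,Y,A,C,D$ satisfy (C). For an upper set $\mathcal P$ and a nonempty set $E\subseteq\mathbb R^m$, the following statements are equivalent.*

a) *Some problem with common domains, posed in any metrizable spaces and satisfying one of $(RC_1)$–$(RC_3)$, has upper image $\mathcal P$ and $E^{BGW}=E$.*

b) *$E=E(\mathcal Q,\Lambda)$ for an $F_\sigma$ set $\Lambda\subseteq\Delta^\circ$ and an upper set $\mathcal Q\supseteq\mathcal P$ with the same ideal point as $\mathcal P$.*

c) *There are convex functions $f_i$ with domain $C$ and $g_i$ with domain $D$, continuous relative to these cones, for which $(P)$ has upper image $\mathcal P$ and $E^{BGW}=E$.*

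*Proof.* The problem in c) satisfies $(RC_2)$, so c) implies a). By Proposition 3 and Lemma 1, a) implies b).

Assume b), and take the anchored system $\Gamma$ given by Lemma 2. By Proposition 3, it suffices to construct $f$ and $g$ with upper image $\mathcal P$ and $\Gamma(f,g)=\Gamma$.

*The construction.* With the data of Lemma 4, define continuous linear maps $w_n$ with values in $\mathbb R^m$ by
$$w_n(y)_j=\sum_{k=1}^n\xi_{(k-1)m+j}(y),\qquad j=1,\dots,m.$$
By Lemma 4 a), $Wy=(w_n(y))_n$ defines a linear map $W:G-G\to\mathcal W$. It is continuous relative to $G$, because for $y,y'\in G$ and every $n$,
$$\|Wy-Wy'\|\le\sum_{k\le n}|\xi_k(y-y')|+2^{-n}\big(\rho(y)+\rho(y')\big).$$
Put $T_kz=\sum_jz_jx_{(k-1)m+j}$. Then $WJT_kz=z^{[k]}$ and $WJc=0$. Thus $WJ$ maps $X_0$ bijectively onto $\mathcal W_0$.

Let $\varphi_i=\Phi_i\circ W$ on $G$, and $\varphi_i=+\infty$ elsewhere. If $C-C$ is not closed, take $f_i=\varphi_i$ and let $g_i$ be the indicator function of $D$. Otherwise, let $f_i$ be the indicator function of $C$ and take $g_i=\varphi_i$. In both cases $F=\Phi\circ W\circ J$ on $\Omega$.

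*The upper image.* By (1) and (4), $F(\Omega)\subseteq\mathcal P$. For $z\in\mathcal P$ and large $s$, the point $T_1z+sc$ lies in $\Omega$ and has value $\pi(z)\le z$. So the upper image is $\mathcal P$.

*The inclusion $\Gamma\subseteq\Gamma(f,g)$.* For $(\lambda,r)\in\Gamma_n$ with $n$ finite, the function
$$y\mapsto w_n(y)_i+r-\langle\lambda,w_n(y)\rangle$$
is a minorant of $\varphi_i$. The $\lambda$-weighted sum of these functions equals $r$. Taking the zero minorant for the indicator functions, we obtain (2).

*The inclusion $\Gamma(f,g)\subseteq\Gamma$.* Let (2) hold and put $\alpha_i=a_i+b_i\circ A$. Since $F$ is constant on the ray $\mathbb R_+c$, each $\alpha_i$ has nonpositive slope along $c$. The $\lambda$-weighted sum of these slopes is zero, so the slope vanishes whenever $\lambda_i>0$. For such $i$, every $x\in X_0$ and large $s$,
$$\alpha_i(x)=\alpha_i(x+sc)\le F_i(x+sc)=\Phi_i(WJx).$$
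Also $\alpha_i(T_kz)\to\alpha_i(0)$, because $\alpha_i$ is continuous and $x_k\to0$. Lemma 5 gives $(\mu^i,r_i)\in\Gamma$ with
$$\alpha_i(T_1z)=z_i+r_i-\langle\mu^i,z\rangle.$$
Substituting into (2), we find $\lambda=\sum\lambda_i\mu^i$ and $r\le\sum\lambda_ir_i$, where the sums run over the indices with $\lambda_i>0$. Therefore $(\lambda,r)\in\Gamma$. $\square$

**Remark 1.** Suppose that the ideal point $\iota$ of $\mathcal P$ is finite and lies outside $\mathcal P$. The choice $\mathcal Q=\iota+\mathbb R^m_+$ gives $E^{BGW}=\{\iota\}$. Then converse duality fails, and strong duality fails at every properly efficient solution.

At the other extreme, let $\mathcal Q=\mathcal P$ be the sum of the Euclidean unit ball and $\mathbb R^m_+$. The map $\lambda\mapsto-\lambda/\|\lambda\|_2$ is a homeomorphism of $\Delta^\circ$ onto $E(\mathcal P,\Delta^\circ)$. Hence $E^{BGW}$ can be any nonempty $F_\sigma$ subset of this frontier, for instance a Cantor set.

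**Remark 2.** Every infinite dimensional Fréchet space $X$ admits data satisfying (C). Let $C$ be generated by an infinite dimensional compact convex set not containing zero. Then $C$ is closed, while $C-C$ is $\sigma$-compact and hence not closed, by Baire's theorem. Take $D=Y=\mathbb R$. The construction then has $g=0$ and satisfies all of $(RC_1)$–$(RC_3)$.

The nonclosedness in (C) cannot be omitted. If $C-C$ and $D-D$ are both closed, the Attouch–Brezis case of (F1) also splits the minorants of $\sum\lambda_if_i$ and $\sum\lambda_ig_i$. This gives $H(\Gamma(f,g))=H(\Gamma_{\mathcal P})$, and so $E^{BGW}=E(\mathcal P,\Delta^\circ)$.

The collapse to the ideal point can be seen directly on a familiar cone.

**Example 7.** Let $X=Y=\ell^2$, $A=\mathrm{id}$ and $g=0$. Let $C$ be the cone of nonincreasing sequences in $\ell^2$, and put
$$\phi(x)=\sum_{n\ge1}(-1)^n(x_n-x_{n+1}),\qquad x\in C-C.$$
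On $C$, the tail of the series from index $N$ on is bounded in modulus by $x_N\le\|x\|/\sqrt N$. So $\phi$ is continuous relative to $C$. Also $\phi(C)=\mathbb R$. Let $f=((\phi-1)^2,(\phi+1)^2)$, with domain $C$. The upper image is closed, and the efficient values of $(D^\le)$ and $(D^{BK})$ form the arc
$$\{((u-1)^2,(u+1)^2):-1<u<1\}.$$

Define $c\in C$ by $c_{2j-1}-c_{2j}=c_{2j}-c_{2j+1}=2^{-j}$. Then $\phi(c)=0$, and $x+sc\in C$ for every finitely supported $x$ and all large $s$.

Let (2) hold with $\lambda\in\Delta^\circ$. The $b_i$ are nonpositive constants. As in the preceding proof, the $a_i$ have zero slope along $c$, so $a_i\le(\phi\mp1)^2$ on the finitely supported sequences. On that space, the linear part of $a_i$ is therefore a multiple of $\phi$. This multiple is zero, because $|\phi|=2$ at every unit vector but the first. By density the $a_i$ are constants, and they are nonpositive. Hence $r\le0$, and $r=0$ is attained for every $\lambda$. Consequently $E^{BGW}=\{(0,0)\}$.

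## 4. The case when $X$ is finite dimensional

Assumption (C) requires an infinite dimensional space. If the components may have different domains, finitely many variables suffice and the ideal point is lost as well.

For a nonempty $F_\sigma$ system $\Gamma$, not necessarily anchored, define
$$\chi(z,t)=\sup_{1\le n<\infty}(\tau_n(z)-nt),\qquad(z,t)\in\mathbb R^m\times\mathbb R.$$
This function is convex and lower semicontinuous. It equals $+\infty$ for $t<0$, and $\chi(z,t)\le\chi(z,0)\le\tau_\infty(z)$ for $t\ge0$.

**Lemma 8.** *If $(z,t)\mapsto r-\langle\mu,z\rangle-\kappa t$ is a minorant of $\chi$, then $(\mu,r)\in\Gamma$.*

*Proof.* By (F2) and the convexity of the $\Gamma_n$, there are finitely supported probability vectors $(\theta_n^N)_n$ and pairs $(\mu_n^N,r_n^N)\in\Gamma_n$ such that, as $N\to\infty$,
$$\sum_n\theta^N_n\mu^N_n\to\mu,\qquad\sum_nn\theta^N_n\to\kappa,\qquad\liminf\sum_n\theta^N_nr^N_n\ge r.$$
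The second relation gives $\sum_{n>k}\theta^N_n=O(1/k)$, uniformly in $N$. Pass to a subsequence along which $\theta_n^N\to\theta_n$ and $(\mu_n^N,r_n^N)\to(\mu_n,r_n)\in\Gamma_n$ for each $n$. The $\mu_n^N$ are bounded and the $r_n^N$ are bounded above. The tail estimate therefore yields
$$\sum_n\theta_n=1,\qquad\mu=\sum_n\theta_n\mu_n,\qquad r\le\sum_n\theta_nr_n,$$
with absolutely convergent series. Now apply (F3). $\square$

**Theorem 9** (Efficient Sets for Arbitrary Domains). *For an upper set $\mathcal P$ and a nonempty set $E\subseteq\mathbb R^m$, the following statements are equivalent.*

a) *Some problem $(P)$ in metrizable spaces has upper image $\mathcal P$ and $E^{BGW}=E$.*

b) *$E=E(\mathcal Q,\Lambda)$ for an $F_\sigma$ set $\Lambda\subseteq\Delta^\circ$ and an upper set $\mathcal Q\supseteq\mathcal P$.*

c) *A problem as in a) exists with $X=Y=\mathbb R^{m+1}$, $A=\mathrm{id}$ and $g=0$. In particular, it satisfies $(RC_1)$.*

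*Proof.* Clearly c) implies a). By Proposition 3 and Lemma 1, a) implies b).

Assume b), and take $\Gamma$ from Lemma 2. Identify $\mathbb R^{m+1}$ with $\mathbf 1^\perp\times\mathbb R^2$, where $\mathbf 1^\perp\subseteq\mathbb R^m$. Put
$$\psi(z,s,t)=\max\{\chi(z,t),\ \tau_\infty(z)-\sqrt{st}\}\quad\text{for }s,t\ge0,$$
and $\psi=+\infty$ otherwise. With $\eta_1=-1$ and $\eta_2=\dots=\eta_m=1$, define
$$f_i(z,s,t)=z_i+\psi(z,s,\eta_it).$$
These functions are proper, convex and lower semicontinuous. Their domains intersect in $\Omega=\{s\ge0,\ t=0\}$, where $f=\pi(z)$. By (1), the upper image is $\mathcal P$. It remains to show that $\Gamma$ and $\Gamma(f,0)$ contain the same pairs $(\lambda,r)$ with $\lambda\in\Delta^\circ$.

Let such a pair belong to $\Gamma_n$, with $n$ finite. Choose numbers $\kappa_i\ge n$ with $\sum\lambda_i\eta_i\kappa_i=0$. Then $z_i+r-\langle\lambda,z\rangle-\kappa_i\eta_it$ is a minorant of $f_i$, and the $\lambda$-weighted sum of these minorants equals $r$.

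Conversely, let (2) hold with $\lambda\in\Delta^\circ$. We may take $b_i=0$. Since $f_i(0,s,0)$ is constant for $s\ge0$, the slopes of the $a_i$ in $s$ are nonpositive. Their weighted sum is zero, so they all vanish. We can thus write
$$a_i(z,s,t)=z_i+r_i-\langle\mu^i,z\rangle-\kappa_i\eta_it\qquad(z\in\mathbf 1^\perp),$$
with $\mu^i$ normalized by $\langle\mu^i,\mathbf 1\rangle=1$. Letting $s\to\infty$ in $a_i\le f_i$ gives
$$r_i-\langle\mu^i,z\rangle-\kappa_it\le\chi(z,t)\qquad(z\in\mathbf 1^\perp,\ t>0).$$
Both sides decrease by $\beta$ when $\beta\mathbf 1$ is added to $z$, so the inequality holds for all $z\in\mathbb R^m$. It extends to $t=0$ because $\chi(z,t)\le\chi(z,0)$, and it is trivial for $t<0$. By Lemma 8, $(\mu^i,r_i)\in\Gamma$.

By (2), the vector $\lambda-\sum\lambda_i\mu^i$ is orthogonal to $\mathbf 1^\perp$, and $r\le\sum\lambda_ir_i$. This vector is also orthogonal to $\mathbf 1$, so it is zero. Hence $(\lambda,r)\in\Gamma$. $\square$

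We finish with the matching lower bound. An upper set is *smooth* at a boundary point if it has exactly one supporting hyperplane there.

**Theorem 10** (Converse Duality in Dimension at Most $m$). *Let $\dim X\le m$, and let $(RC_1)$ hold. Suppose that the upper image $\mathcal P$ is closed and is smooth at one properly efficient value. Then every efficient value of $(D^{BGW})$ is the value of a properly efficient solution to $(P)$.*

*Proof.* Write $\Gamma=\Gamma(f,g)$, and let $v\in E^{BGW}=H(\Gamma)\cap\mathcal Q(\Gamma)$. If $v\in\mathcal P$, then $v\in E(\mathcal P,\Delta^\circ)$, because $\Gamma\subseteq\Gamma_{\mathcal P}$. This is the desired conclusion. We assume that $v\notin\mathcal P$ and derive a contradiction.

By $(RC_1)$ and (F1), every minorant of $F_i$ has the form $a_i+b_i\circ A$, so it may be used in (2).

*Step 1. The space $L=\operatorname{lin}(\Omega-\Omega)$ has dimension at most $m-1$.* Otherwise $\Omega$ has an interior point, at which all $F_i$ are continuous. For $\lambda\in\Delta^\circ$, (F1) then splits every constant minorant of $\sum\lambda_iF_i$. Hence $H(\Gamma)=H(\Gamma_{\mathcal P})$, and Lemma 1 gives $v\in\mathcal P$.

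*Step 2. There is $d\in L\setminus\{0\}$ along which every $F_i$ is nonincreasing.* Consider the inequalities $a(x)-v_i\le0$, where $1\le i\le m$ and $a$ runs over the minorants of $F_i$. They have no common solution, because $F_i$ is the supremum of its minorants and $v\notin\mathcal P$.

We use [9, Theorem 21.3]: if the functions in an inconsistent system of affine inequalities on a Euclidean space have no common direction of nonincrease, then some finite nonnegative combination of them is bounded below by a positive constant. Grouping such a combination by $i$ and normalizing would give $(\mu,s)\in\Gamma$ with $s>\langle\mu,v\rangle$. This is impossible, since $v\in\mathcal Q(\Gamma)$.

So all the minorants, and hence all the $F_i$, are nonincreasing along some $d\ne0$. It follows that $\Omega+d\subseteq\Omega$, and thus $d\in L$.

*Step 3.* Let $\mathcal P$ be smooth at the properly efficient value $\bar v=F(\bar x)$, with weight $\lambda\in\Delta^\circ$. The convex cone generated by $\mathcal P-\bar v$ is dense in $\{u:\langle\lambda,u\rangle\ge0\}$, so it contains the corresponding open half-space.

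Fix a basis $u_1,\dots,u_{m-1}$ of $\lambda^\perp$. Choose $\varepsilon>0$ such that
$$\frac12\Big\langle\lambda,\Big|\sum_j\beta_ju_j\Big|\Big\rangle>\varepsilon\quad\text{whenever }\sum_j|\beta_j|=1,\tag{5}$$
where the modulus is taken componentwise. There are $\delta>0$ and $x_1,\dots,x_{m-1}\in\Omega$ with
$$F(x_j)\le\bar v+\delta(u_j+\varepsilon\mathbf 1).$$

By Steps 1 and 2, $\dim(L/\mathbb Rd)\le m-2$. Hence $\sum_j\beta_j(x_j-\bar x)\in\mathbb Rd$ for some $\beta$ with $\sum_j|\beta_j|=1$. Let $\beta_j^\pm$ be the positive and negative parts of $\beta_j$, and put
$$x^\pm=\bar x+\sum_j\beta_j^\pm(x_j-\bar x)\in\Omega,\qquad u^\pm=\sum_j\beta_j^\pm u_j\in\lambda^\perp.$$
By convexity, $F(x^\pm)\le\bar v+\delta(u^\pm+\varepsilon\mathbf 1)$. The points $x^+$ and $x^-$ differ by a multiple of $d$, so one of them, say $x$, satisfies both bounds. Therefore
$$0\le\frac{\langle\lambda,F(x)-\bar v\rangle}{\delta}\le\varepsilon+\langle\lambda,\min(u^+,u^-)\rangle=\varepsilon-\frac12\langle\lambda,|u^+-u^-|\rangle,$$
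which contradicts (5). $\square$

**Remark 3.** Let $\mathcal P$ be any upper set that is smooth at a point of $E(\mathcal P,\Delta^\circ)$. Theorem 9, with $\mathcal Q=\mathcal P-\mathbf 1$ and $\Lambda=\Delta^\circ$, gives a problem in $m+1$ variables whose dual efficient set is nonempty and disjoint from $\mathcal P$. Together with Theorem 10, this shows that among problems with upper image $\mathcal P$ satisfying $(RC_1)$, the least dimension of $X$ in which converse duality for $(D^{BGW})$ can fail is exactly $m+1$.

## References

[1] Attouch, H., Brezis, H., *Duality for the sum of convex functions in general Banach spaces*, in: J.A. Barroso (Ed.), *Aspects of Mathematics and its Applications*, North-Holland, Amsterdam, 1986, 125-133.

[2] Borwein, J.M., Burachik, R.S., Yao, L., *Conditions for zero duality gap in convex programming*, arXiv:1211.4953.

[3] Boţ, R.I., Dumitru, A., Wanka, G., *A new Fenchel dual problem in vector optimization*, Proceedings of the Indian Academy of Sciences (Mathematical Sciences), **119**(2009), 251-265.

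[4] Boţ, R.I., Grad, S.-M., Wanka, G., *Duality in Vector Optimization*, Springer, Berlin, 2009.

[5] Breckner, W.W., Kolumbán, I., *Dualität bei Optimierungsaufgaben in topologischen Vektorräumen*, Mathematica, **10(33)**(1968), 229-244.

[6] Gerth, C., Weidner, P., *Nonconvex separation theorems and some applications in vector optimization*, Journal of Optimization Theory and Applications, **67**(1990), 297-320.

[7] Gowda, M.S., Teboulle, M., *A comparison of constraint qualifications in infinite-dimensional convex programming*, SIAM Journal on Control and Optimization, **28**(1990), 925-935.

[8] Grad, A., *Strong and converse Fenchel duality for vector optimization problems in locally convex spaces*, Studia Universitatis Babeş-Bolyai, Mathematica, **54**(2009).

[9] Rockafellar, R.T., *Convex Analysis*, Princeton University Press, Princeton, 1970.

[10] Rubin, H., Wesler, O., *A note on convexity in Euclidean n-space*, Proceedings of the American Mathematical Society, **9**(1958), 522-523.

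[11] Zălinescu, C., *Convex Analysis in General Vector Spaces*, World Scientific, Singapore, 2002.
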